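# A NOTE ON THE DECISION PROBLEM FOR MINIMAX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all valid inequalities $Pf\le Qg$, where $P$ and $Q$ are strings of Sup's and Inf's with possibly repeated arguments, and $f\le g$ are respectively jointly lower and jointly upper semicontinuous on a product of convex sets. The hypotheses allowed are compactness of any of the sets, quasi-concavity of $f$ in any groups of maximized arguments, and quasi-convexity of $g$ in any groups of minimized arguments. Validity is equivalent to three combinatorial conditions. For linear combinations no effective criterion exists: it is undecidable whether an inequality $\operatorname{Inf}\operatorname{Sup}\sum c_{ij}h(x_i,y_j)\le0$ with integer coefficients holds for all matrix games in mixed strategies.

**1.** The two-function minimax principle of Fan [3] and Liu [7], Ky Fan's inequality [4], and Liu's Sup Inf Sup inequality [7] have the forms

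$$\operatorname{Inf}_x\operatorname{Sup}_y f(x,y)\le\operatorname{Sup}_y\operatorname{Inf}_x g(x,y),$$

$$\operatorname{Inf}_x\operatorname{Sup}_y f(x,y)\le\operatorname{Sup}_x g(x,x),$$

$$\operatorname{Inf}_x\operatorname{Sup}_z f(x,x,z)\le\operatorname{Sup}_z\operatorname{Inf}_x\operatorname{Sup}_y g(x,y,z).$$

Our first aim is to find all true inequalities of this kind, with the convexity and compactness that each requires.

A *string* on $n$ places is a finite sequence of distinct variables, each under Sup or Inf, together with an $n$-tuple of these variables in which each occurs at least once. Let $P$ and $Q$ be two such strings, whose variables are regarded as distinct. For each place, join by an edge the variable of $P$ and the variable of $Q$ which occupy it. The connected components of this graph are called *classes*.

The Sup variables of $P$ and the Inf variables of $Q$ are *active*, and the others are *passive*. Let $J$ and $I$ be the sets of places occupied by active variables of $P$ and of $Q$ respectively.

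Fix a family $\mathcal F$ of subsets of $J$, a family $\mathcal G$ of subsets of $I$, and a set $\mathcal K$ of classes. Let the variables of each class $C$ range over a nonempty convex set $X_C$ in a real Hausdorff topological vector space, with $X_C$ compact for $C\in\mathcal K$. Let $Z$ be the resulting product of $n$ sets. We call $Pf\le Qg$ *valid* if it holds for all such sets and all real-valued $f\le g$ on $Z$ such that

- $f$ is lower semicontinuous, and is jointly quasi-concave in the places of each member of $\mathcal F$ when the other places are fixed;
- $g$ is upper semicontinuous, and is jointly quasi-convex in the places of each member of $\mathcal G$ when the other places are fixed.

Draw an arrow $C\to D$ if a variable of $C$ precedes, in the same string, an active variable of $D$. We allow $C=D$. A class is *cyclic* if it lies on a directed cycle. It is *unsettled* if it is cyclic or can be reached from a cyclic class, and *settled* otherwise. It is *loose* if it is unsettled and not in $\mathcal K$. The same words apply to its variables.

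**THEOREM 1.** *The inequality $Pf\le Qg$ is valid if and only if the following conditions hold:*

(1) *no class contains two active variables;*

(2) *if $t$ is a cyclic active variable of $P$ (of $Q$), then the places occupied by $t$ and by the active variables after it lie in a single member of $\mathcal F$ (of $\mathcal G$);*

(3) *all loose active variables belong to the same string; and if one of them, $b$, shares its class with another variable of that string, then neither $b$ nor any active variable before $b$ is cyclic.*

*When all classes are in $\mathcal K$, an invalid inequality already fails for a quadratic polynomial $f=g$ on a product of squares.*

The conditions can be checked in polynomial time. Semicontinuity is understood jointly here, whereas the particular inequalities in [7] and [12] are proved under weaker continuity assumptions.

Von Neumann's theorem can also be written as

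$$\operatorname{Inf}_{x_1,y_1}\operatorname{Sup}_{x_2,y_2}\{h(x_1,y_2)-h(x_2,y_1)\}\le0 .$$

Here $h$ is a *matrix game*, that is, a bilinear function on a product $X\times Y$ of two probability simplices. One may therefore ask which inequalities

$$\operatorname{Inf}_{x_1,\dots,x_m,\;y_1,\dots,y_m}\ \operatorname{Sup}_{x_{m+1},\dots,x_{2m},\;y_{m+1},\dots,y_{2m}}\ \sum_{i,j=1}^{2m}c_{ij}\,h(x_i,y_j)\le0 \tag{L}$$

with integer coefficients are true. Our second result is that no algorithm answers this question.

**THEOREM 2.** *From any Turing machine one can effectively construct an inequality* (L) *with the following properties:*

(a) *if the machine does not halt on the blank tape, then* (L) *holds for every bounded function on any product of two nonempty sets;*

(b) *if it halts, then* (L) *fails for some matrix game with rational entries.*

Sufficient conditions for many particular inequalities are given in [3], [4], [5], [7], [8] and the survey [11]. We know of no earlier classification. Condition (1) together with the absence of cycles is Robinson's unification test [10], so Theorem 1 says exactly when convexity and compactness compensate for cycles.

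The results closest to Theorem 2 that we know are the undecidability theorems of Hatami and Norine [6] for linear inequalities between graph densities, and of Solovay, Arthan and Harrison [13] for normed spaces. The latter use logical connectives, which (L) does not have.

**2.** As in [3] and [7], the positive result comes from an intersection theorem. For $A,B\subset Z$, let $P(B)$ be the statement that the $n$-tuple of $P$ lies in $B$, with the active variables quantified by "there exists" and the passive ones by "for all", in their given order. Define $Q(A)$ in the same way.

We use the Fan–Browder theorem [2]. Let $W$ be a nonempty compact convex set in a Hausdorff topological vector space. If $\Phi(w)\subset W$ is nonempty and convex for each $w\in W$, and $\{w:w'\in\Phi(w)\}$ is open in $W$ for each $w'$, then $w\in\Phi(w)$ for some $w$.

**THEOREM 3.** *Assume* (1), (2) *and* (3). *Let $A$ and $B$ be open in $Z$. Suppose that the sections of $B$ along each member of $\mathcal F$, and those of $A$ along each member of $\mathcal G$, are convex. If $P(B)$ and $Q(A)$ are true, then $A\cap B\ne\emptyset$.*

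**Proof.** Let $s_1,\dots,s_r$ be the variables of $P$ in order. Let $B_k$ be the set of values of $(s_1,\dots,s_k)$ for which the remainder of $P(B)$ is true, and define $A_k$ likewise for $Q$.

We shall give one value to each class. We treat the strongly connected components one at a time, with the settled classes first, in an order such that no arrow leads back to an earlier component. We maintain the following property:

($*$) *If $s_k$ is the last active variable of $P$ with a value ($k=0$ if there is none), then $s_1,\dots,s_k$ have values and form a point of $B_k$; likewise for $Q$.*

This holds at the start, and at the end it gives a point of $A\cap B$.

Consider first a component consisting of one noncyclic class. If it has no active variable, give it any value. Otherwise let its active variable be, say, $s_l$. Then $s_1,\dots,s_{l-1}$ have values, and those after $s_k$ are passive. They therefore form a point of $B_{l-1}$, and we can choose $s_l$ so that ($*$) persists. This step uses neither topology nor convexity.

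Once the settled classes have values, we make all the sets compact. Replace the set of each settled class by its chosen point. By ($*$), both $P(B)$ and $Q(A)$ remain true.

By symmetry we may assume that the loose active variables belong to $P$. Suppose one of them, $b$, shares its class with other variables of $P$. These are passive, and they come after $b$ because $b$ is not cyclic. Delete their quantifiers and write $b$ for each of them. Then $P(B)$ remains true. By (3), every cyclic active variable of $P$ comes after $b$, so the sets of places named in (2) are unchanged.

Every passive variable of $P$ now ranges over a compact set. We claim that each point of $B_k$ has a neighborhood on which the remainder of $P(B)$ holds with its active variables restricted to fixed finite sets. For the largest $k$ this is the openness of $B$. Going down from $k$ to $k-1$, we fix one value of $s_k$ if it is active. If it is passive, we take a finite subcover of its range and unite the corresponding finite sets. This proves the claim.

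Hence $P(B)$ remains true when each loose $X_C$ is replaced by the convex hull of a suitable nonempty finite subset. So does $Q(A)$, since the loose classes have only passive variables in $Q$.

We now understand $B_k$ and $A_k$ with respect to the new string and sets. Property ($*$) still holds, because the variables with values range over single points. All ranges are compact, so all $B_k$ and $A_k$ are open.

It remains to treat a cyclic component $S$. Put $W=\prod_{C\in S}X_C$. Given $w,w'\in W$, give the passive variables of $S$ the values $w$ and the active ones the values $w'$. Let $w'\in\Phi(w)$ mean that $(s_1,\dots,s_l)\in B_l$, where $s_l$ is the last active variable of $P$ in $S$, and that the corresponding condition holds for $Q$. A string with no active variable in $S$ imposes no condition.

Each class of $S$ has exactly one active variable, so the two conditions concern complementary sets of coordinates of $w'$. By ($*$) these coordinates can be chosen successively, and $\Phi(w)\ne\emptyset$. The sets $\{w:w'\in\Phi(w)\}$ are open.

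By (2), $B$ is jointly convex in the first active variable of $P$ in $S$ and all later active variables. Quantifying a passive variable takes an intersection, and quantifying an active one takes a projection. Hence $B_l$ is jointly convex in the active variables of $P$ in $S$. The same holds for $Q$, so $\Phi(w)$ is convex. A fixed point of $\Phi$ gives values to the classes of $S$ and preserves ($*$). q. e. d.

**3.** We turn to the proof of Theorem 1. If (1)–(3) hold and $Pf>\lambda>Qg$, then Theorem 3 applies to $B=\{f>\lambda\}$ and $A=\{g<\lambda\}$. This contradicts $f\le g$, so the conditions are sufficient.

For necessity we use linear forms attached to paths. Let $t,u$ belong to one class, and choose a simple path of edges from $t$ to $u$. If $z_p$ is a real coordinate at the place $p$, put

$$[t,u]=\sum\pm z_p .$$

The sum is over the edges of the path, with $+$ where it passes from $P$ to $Q$ and $-$ otherwise. When the variables of either string are substituted, the interior vertices cancel. Thus

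$$[t,u]=t_P-u_P\ \text{ in }P,\qquad [t,u]=u_Q-t_Q\ \text{ in }Q,$$

where $t_P$ means $t$ if $t$ belongs to $P$ and $0$ otherwise, and similarly for $Q$.

*Necessity of* (1). Let $t\ne u$ be active variables of one class. Take all sets to be $[-1,1]$ and $f=g=[t,u]$. Then $Pf-Qg=2$.

From now on we assume (1). In particular $I\cap J=\emptyset$.

Let $t$ be a cyclic active variable of $P$. Take a simple directed cycle through its class, with active variables $t=t_0,t_1,\dots,t_l=t$. For $i<l$, choose $u_i$ in the class of $t_i$ and preceding $t_{i+1}$. Put $u=u_{l-1}$ and $d=\sum_{i<l}[t_i,u_i]$. If each of $t_1,\dots,t_{l-1}$ is chosen by the copying rule $t_{i+1}=u_i$, then

$$d=t-u\ \text{ in }P,\qquad d=0\ \text{ in }Q. \tag{4}$$

*Necessity of* (2). By symmetry, suppose that (2) fails for a variable $t$ of $P$. Let $D$ be the set of places named in (2). Take all sets to be $[-1,1]^2$, with coordinates $(z_p,z'_p)$. Form $d$ from the first coordinates, and let $w$ be the mean of $z'_p$ over $p\in D$. Put

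$$f=g=dw+n^2\Big(w^2-1-2\sum_{p\in D}(z'_p-w)^2\Big)-\frac1{2n}\sum_{p\in J}z_p^2 .$$

This function is jointly affine in the places of $I$. Each member of $\mathcal F$ omits a place of $D$. Hence an increment supported in such a member satisfies $\sum_D(z'_p-w)^2\ge w^2$ and $d^2\le n\sum_Jz_p^2$. On it, the quadratic part of $f$ is at most

$$dw-n^2w^2-\frac{d^2}{2n^2}\le0 .$$

So $f$ is concave along each member of $\mathcal F$.

By (4), $Qg\le0$. In $P$, let the first coordinate of $t$ be $1$ if that of $u$ is nonpositive, and $-1$ otherwise. Give the same value to the second coordinates of $t$ and of all later active variables. Then $dw\ge1$ and the large bracket vanishes, so $Pf\ge\frac12$. Together with the preceding example, this also proves the last assertion of the theorem.

*Necessity of* (3). It suffices to find disjoint open sets $A,B$ such that $P(B)$ and $Q(A)$ are true, $B$ has convex sections along $J$, and $A$ has convex sections along $I$. Indeed, $f=1_B$ and $g=1-1_A$ then give $Pf=1$ and $Qg=0$.

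Take $X_C=[0,1]^2$ for $C\in\mathcal K$, and $X_C=[0,1]^2\times[0,\infty)$ otherwise. We use the expression

$$k=(\alpha-s\alpha^2)d,\qquad 0\le s\le1,\quad\alpha\ge0 .$$

It has two properties. First, $(\alpha+\alpha^2)|d|<1$ implies $|k|<1$. Second, suppose that $d=t-s$, where we choose $t=1$ if $s=0$ and $t=0$ if $s>0$. Then

$$k=\alpha\quad(s=0),\qquad k=s^2\alpha^2-s\alpha\quad(s>0). \tag{5}$$

In either case $k-\alpha$ is bounded below in $\alpha$.

Suppose that the second part of (3) fails, say in $P$. Then a loose active variable $b$ shares its class with a passive variable $a$ of $P$, and some cyclic active variable $t$ comes no later than $b$. We may take $t$ to be the first active variable of $P$ in its strongly connected component. The variable $u$ in (4) is then passive.

Form $d$ from first coordinates and $e=[b,a]$ from third coordinates. Let $s$ be the first coordinate at a place of $u$, and $\alpha$ the third coordinate at a place of $a$. The former place is outside $J$, and the latter is outside $I\cup J$. Hence

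$$B=\{e+k>2\},\qquad A=\{e<1,\ (\alpha+\alpha^2)|d|<1\}$$

have the required convex sections, and they are disjoint. By (4), $Q(A)$ is true. By (5), $P(B)$ is true: since $b$ comes after $u$, we can take its third coordinate sufficiently large.

Suppose finally that there are loose active variables $b$ in $P$ and $a$ in $Q$. Let $\beta$ and $\alpha$ be the third coordinates at a place of $b$ and of $a$ respectively. The class of the first unsettled active variable of $P$ receives an arrow from an unsettled class. So some unsettled passive variable $u$ precedes all unsettled active variables of $P$. Choose $v$ in $Q$ in the same way. Let $t,t'$ be the active variables of the classes of $u,v$, and let $s,s'$ be the first coordinates at places of $u,v$.

In checking convexity below, note that a class whose active variable is in $P$ has no place in $I$, and one whose active variable is in $Q$ has no place in $J$. Up to symmetry there are three cases.

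(i) *$t$ is in $P$ and $t'$ is in $Q$.* Form $d=[t,u]$ and $d'=[v,t']$ from first coordinates, and put $k'=(\beta-s'\beta^2)d'$. Take

$$B=\{\beta-\alpha+k>1,\ (\beta+\beta^2)|d'|<1\},$$

$$A=\{\alpha-\beta+k'>1,\ (\alpha+\alpha^2)|d|<1\}.$$

A common point would have $\beta>\alpha$ and $\alpha>\beta$. Since $d'=0$ in $P$ and $d=0$ in $Q$, both statements follow from (5).

(ii) *$t$ is in $Q$ and $t'$ is in $P$.* Form $x=[u,t]$ and $y=[t',v]$ from first coordinates. Take the disjoint sets

$$B=\{y\beta>1\}\cap(\{x\alpha<1\}\cup\{y<x\}),$$

$$A=\{x\alpha>1\}\cap(\{y\beta<1\}\cup\{x<y\}).$$

In $P$, choose $y=1$ if $x=0$ and $y=x/2$ otherwise, and choose $\beta=2/y$. This proves $P(B)$, and $Q(A)$ is symmetric.

(iii) *$t$ and $t'$ are both in $P$.* Form $d=[t,u]$ from first coordinates and $y=[t',v]$ from second coordinates. Take the disjoint sets

$$B=\{y\beta>1,\ \alpha y<1+k\},$$

$$A=\{y\beta<1\}\cup\{\alpha y>2,\ (\alpha+\alpha^2)|d|<1\}.$$

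In $P$, use (5), choose $y=1$ if $s=0$ and $y=s/2$ otherwise, and choose $\beta=2/y$. This proves $P(B)$, since $1-\frac32s\alpha+s^2\alpha^2>0$. In $Q$ we have $d=0$, and we choose $\alpha=3/y$ whenever $y>0$. This proves $Q(A)$. q. e. d.

**4.** We now prove Theorem 2. A *two-counter machine* has finitely many states, which we number $2,3,\dots$, and two counters with nonnegative integer values. It starts in state $2$ with both counters zero. Each nonhalting state has one instruction, of one of two kinds:

- increase a specified counter and pass to a specified state;
- if a specified counter is zero, pass to a specified state; otherwise decrease it and pass to a second specified state.

By Minsky's theorem [9, Chapter 14], a Turing machine can be effectively converted into a two-counter machine which halts exactly when the Turing machine halts on the blank tape. Fix such a machine. Describing its configurations by binary relations is an idea of Aanderaa and Börger; see [1]. We have to do this with one function and no connectives.

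*The inequality.* Let $h$ be bounded on $X\times Y$. For a formal integer combination of points of $X$, write

$$N\Big(\sum c_iu_i\Big)=\operatorname{Sup}_{y\in Y}\sum c_ih(u_i,y).$$

With all variables ranging over $X$, define

$$\sigma(u,v)=\operatorname{Sup}_{u',v'}N(2u'-v')-N(2u-v),\qquad \pi(u)=\operatorname{Inf}_v\sigma(u,v),$$

$$\zeta(a,b)=\operatorname{Sup}_{a',b'}N(3a'-b')-N(3a-b).$$

These functions are nonnegative and have infimum zero. One should read a small $\sigma(u,v)$ as "$v$ is the successor of $u$", and a small $\zeta(a,b)$ as "$a$ and $b$ are the zeros of the two counters". For each state $q$ put

$$r_q(u,w)=N(u+qw)-N(-u-qw),$$

$$R_q(u,w)=r_q(u,w)-r_q(u,a)-r_q(b,w)+r_q(b,a).$$

The function $R_q$ depends also on $a,b$, and $R_q(u,a)=R_q(b,w)=0$.

To each transition from $q$ to $q'$ we attach an expression $G(a,b,u,v,w)$:

| Transition | First counter | Second counter |
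|---|---|---|
| increase | $R_{q'}(v,w)-100R_q(u,w)$ | $R_{q'}(w,v)-100R_q(w,u)$ |
| decrease | $R_{q'}(u,w)-100R_q(v,w)$ | $R_{q'}(w,u)-100R_q(w,v)$ |
| zero | $R_{q'}(a,w)-100R_q(a,w)$ | $R_{q'}(w,b)-100R_q(w,b)$ |

Finally, put

$$S=\operatorname{Inf}_{a,b}\{\zeta(a,b)+R_2(a,b)\},$$

$$U=\operatorname{Inf}_{u,v}\{20\sigma(u,v)-\pi(v)\},$$

$$V=\operatorname{Inf}_{a,b}\{20\zeta(a,b)-\pi(a)-\pi(b)\},$$

$$T_G=\operatorname{Inf}_{a,b,u,v,w}\{\zeta(a,b)+\sigma(u,v)+\pi(w)+G\},$$

$$\Psi(h)=S+2\Big(U+V+\sum_G(T_G+V)\Big).$$

The inequality $\Psi(h)\le0$ has the form (L). Indeed, each expression in braces is a sum of pure suprema and pure infima of integer combinations of values of $h$. After the bound variables are given distinct names, each of $S,U,V,T_G$ is an Inf block followed by a Sup block. A sum of such expressions in disjoint variables has the same form. Unused variables may be added to equalize the blocks.

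*Proof of* (a). Clearly $U\le0$ and $V\le0$. Each $G$ vanishes either for $w=a$ or for $w=b$. Since $\operatorname{Inf}\sigma=0$, it follows that $T_G+V\le21\zeta(a,b)$ for all $a,b$. Hence $T_G+V\le0$.

Suppose that $\Psi(h)>0$. As all the summands just considered are nonpositive, there is $\delta>0$ with

$$S>2\delta,\qquad U>-\delta,\qquad V>-\delta,\qquad T_G>-\delta\ \text{ for all }G .$$

Fix $a,b$ with $\zeta(a,b)<\delta$. Then $R_2(a,b)>\delta$, and $\pi(a),\pi(b)<21\delta$. Using $U>-\delta$, we obtain inductively $a_0=a,a_1,a_2,\dots$ with

$$\pi(a_i)\le\sigma(a_i,a_{i+1})<21^{i+1}\delta .$$

In the same way we obtain $b_0=b,b_1,b_2,\dots$.

Let $(q_t,m_t,n_t)$ be the state and counters at time $t$, and put $\rho_t=R_{q_t}(a_{m_t},b_{n_t})$. We have $m_t,n_t\le t$. Applying $T_G>-\delta$ to the transition made at time $t$ therefore gives

$$\rho_{t+1}>100\rho_t-(2+2\cdot21^{t+1})\delta\ge100\rho_t-50^{t+1}\delta .$$

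For a zero transition we take $(u,v)=(a_0,a_1)$ here. Dividing by $100^{t+1}$ and summing, we get $\rho_t\ge100^t(\rho_0-\delta)$. Since $\rho_0>\delta$ and the functions $R_q$ are bounded, the machine must halt. This proves (a).

*Proof of* (b). Suppose that the machine halts at time $\tau$. Its configurations at times $0,\dots,\tau$ are distinct. Put $L=\tau+2$, and let $X$ be the simplex spanned by an orthonormal basis $e_0,\dots,e_L,e'_0,\dots,e'_L$. Define successors by $e_i^+=e_{i+1}$ for $i<L$ and $e_L^+=e_{L-1}$, and likewise for the primed vertices.

Call the vector $3e_0-e'_0$ and the vectors $2e-e^+$, where $e$ is any vertex, *marked*. Put $z_t=e_{m_t}+q_te'_{n_t}$. Choose positively homogeneous functions $\varphi,\psi$ of degree one, smooth away from the origin, such that

- $\varphi$ is even and nonnegative, and vanishes exactly on the lines spanned by marked vectors;
- $\psi$ is odd and vanishes in a conical neighborhood of these lines;
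- $\psi(z_t)=100^t$, and $\psi(e+qe')=0$ for every other choice of vertices $e,e'$ and state $q$.

The last prescription is consistent. Since $q\ge2$, the line through $e+qe'$ determines $(e,e',q)$ whenever $e\ne e'$, and it contains no marked vector.

The Hessian of the euclidean norm at $z\ne0$ is positive definite on $z^\perp$. Fix $\varepsilon>0$ so small that the same is true of $|z|-\varepsilon\varphi(z)$. For all sufficiently small $\gamma>0$, the function

$$N(z)=|z|-\varepsilon\varphi(z)+\gamma\psi(z)$$

is then convex, and $\gamma|\psi|\le\varepsilon\varphi/2$. Let $Y$ be the compact convex set with support function $N$, and let $h(x,y)=\langle x,y\rangle$. The two meanings of $N$ then agree. We have $N(z)\le|z|-\varepsilon\varphi(z)/2$ everywhere, and $N(z)=|z|$ at marked vectors.

For $u\in X$, let $1-\eta(u)$ be its largest coordinate, and let $e$ be a corresponding vertex. Then

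$$|u|^2\le1-\eta(u),\qquad |u-e|\le\sqrt2\,\eta(u).$$

For $j=2,3$ we therefore have $|ju-v|^2\le j^2+1-\eta(u)-\eta(v)$. Thus the suprema in the definitions of $\sigma$ and $\zeta$ are $\sqrt5$ and $\sqrt{10}$. Since $2\sqrt{10}<7$,

$$\begin{aligned}
\sigma(u,v)&\ge\tfrac17(\eta(u)+\eta(v))+\tfrac\varepsilon2\varphi(2u-v),\\
\zeta(a,b)&\ge\tfrac17(\eta(a)+\eta(b))+\tfrac\varepsilon2\varphi(3a-b).
\end{aligned}\tag{6}$$

By (6) and the subadditivity of $N$,

$$\tfrac17\eta(u)\le\pi(u)\le N(2e-e^+)-N(2u-e^+)\le2|u-e|\le2\sqrt2\,\eta(u). \tag{7}$$

As $20/7>2\sqrt2$, we conclude that $U=V=0$.

Let $F$ be the finite set of tuples $(a,b,u,v,w)=(e_0,e'_0,e,e^+,e')$, where $e,e'$ are vertices. The lower bound for $\zeta(a,b)+\sigma(u,v)+\pi(w)$ given by (6) and (7) is continuous, is independent of $\gamma$, and vanishes only on $F$. Near $F$, its terms in $\eta$ are at least a fixed multiple of the distance to $F$. By compactness there is $c>0$, independent of $\gamma$, such that

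$$\zeta(a,b)+\sigma(u,v)+\pi(w)\ge c\operatorname{dist}((a,b,u,v,w),F). \tag{8}$$

Similarly, after decreasing $c$, we have $\zeta(a,b)\ge c\,|(a,b)-(e_0,e'_0)|$.

Now $r_q(u,w)=2\gamma\psi(u+qw)$. For $a=e_0$, $b=e'_0$ and vertices $u,w$, it follows that

$$R_q(u,w)=\begin{cases}2\gamma\,100^t&\text{if }(q,u,w)=(q_t,e_{m_t},e'_{n_t}),\\0&\text{otherwise.}\end{cases}$$

We claim that every $G$ is nonnegative on $F$. This is clear if its subtracted term is zero. Otherwise that term represents the configuration at some time $t<\tau$. The vertices $e_0,e'_0$ are not successors, and each vertex with index between $1$ and $\tau$ has just one predecessor. So $G$ belongs to the transition actually made at time $t$, and its first term represents the next configuration. Thus $G=0$, and the claim follows.

The Lipschitz constants of all the $G$, and of $R_2(a,b)$, are $O(\gamma)$. Take $\gamma$ so small that they are less than $c$. Then (8) gives $T_G\ge0$, and the bound for $\zeta$ gives $S\ge2\gamma$. Hence $\Psi(h)>0$.

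Finally, approximate $Y$ in the Hausdorff metric by a polytope with rational vertices. This changes $N$ arbitrarily little on bounded sets, so $\Psi$ stays positive. The matrix whose columns are these vertices defines a matrix game with the same function $N$ as the polytope. This game violates (L). q. e. d.

**5.** We close with some consequences of the two theorems.

I. *Sup Inf Sup inequalities.* Let $f\le g$ be jointly lower and upper semicontinuous on $X\times X\times Y$, where $X,Y$ are nonempty convex sets in Hausdorff topological vector spaces. Suppose that $f$ is quasi-concave in its third argument and $g$ is quasi-convex in its first. If $X$ is compact, Theorem 1 gives

$$\operatorname{Inf}_x\operatorname{Sup}_z f(x,x,z)\le\operatorname{Sup}_z\operatorname{Sup}_y\operatorname{Inf}_x g(x,y,z).$$

The right side is no larger than that in [7, Theorem 4]; compare also [8]. By (3), compactness of $Y$ cannot replace that of $X$ in either inequality, although either set will do in the minimax principle itself.

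Compactness need not be available for all the passive variables of either string. For example, on $X\times X\times Y\times Y$ the inequality

$$\operatorname{Inf}_u\operatorname{Sup}_b\operatorname{Inf}_a f(u,u,a,b)\le\operatorname{Sup}_v\operatorname{Inf}_x\operatorname{Sup}_z g(v,x,z,z)$$

is valid as soon as $X$ is compact and $g$ is quasi-convex in its second argument.

II. *Separate convexity.*

**COROLLARY 1.** *Let $Q$ be a rearrangement of the operations of $P$, with no repeated arguments, and let $\mathcal F$ and $\mathcal G$ consist of singletons. If $Pf\le Qg$ is valid, then at most one pair occurs as Inf before Sup in $P$ and as Sup before Inf in $Q$. Such a pair consists of the last Sup of $P$ and the last Inf of $Q$.*

**Proof.** Such a pair gives a cycle of length two. Apply (2). q. e. d.

III. *The decision problem.*

**COROLLARY 2.** *Let $\mathcal H$ be any class of bounded functions of two variables which contains all matrix games. It is undecidable whether a given inequality* (L) *holds throughout $\mathcal H$. If ZFC is consistent, then some inequality* (L) *holds for all bounded functions, but cannot be proved in ZFC even for matrix games.*

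**Proof.** The first assertion follows from Theorem 2 and the undecidability of the halting problem. For the second, apply Theorem 2 to a machine which searches for a contradiction in ZFC. The resulting inequality is true by (a). The proof of (b) can be carried out in ZFC, so a proof of the inequality for matrix games would prove the consistency of ZFC. This is excluded by Gödel's second incompleteness theorem. q. e. d.

This applies in particular to continuous convex-concave functions, and to continuous quasi-convex-concave functions, on compact convex sets. The order of the two blocks in (L) is essential.

**PROPOSITION.** *If the Sup block in* (L) *is placed before the Inf block, validity for all matrix games is decidable.*

**Proof.** Suppose that the inequality fails for $h$. Choose values of the $2m$ Sup variables for which the infimum is positive. Restricting $X$ and $Y$ to the convex hulls of the chosen points can only increase that infimum. The inequality therefore fails for the $m\times m$ matrix of values of $h$ at these points. Whether such a matrix exists is a first-order question about the ordered field of real numbers, and is decidable by Tarski's theorem [14]. q. e. d.

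## REFERENCES

1. E. Börger, E. Grädel and Y. Gurevich, *The Classical Decision Problem*, Springer, Berlin, 1997.

2. F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. **177** (1968), 283–301.

3. K. Fan, *Sur un théorème minimax*, C. R. Acad. Sci. Paris **259** (1964), 3925–3928.

4. ———, *A minimax inequality and applications*, Inequalities III, pp. 103–113, Academic Press, New York, 1972.

5. A. Granas and F.-C. Liu, *Coincidences for set-valued maps and minimax inequalities*, J. Math. Pures Appl. **65** (1986), 119–148.

6. H. Hatami and S. Norine, *Undecidability of linear inequalities in graph homomorphism densities*, J. Amer. Math. Soc. **24** (2011), 547–565.

7. F.-C. Liu, *A note on the von Neumann-Sion minimax principle*, Bull. Inst. Math. Acad. Sinica **6** (1978), no. 2, part II.

8. ———, *On a form of KKM principle and SupInfSup inequalities of von Neumann and of Ky Fan type*, J. Math. Anal. Appl. **155** (1991), 420–436.

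9. M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

10. J. A. Robinson, *A machine-oriented logic based on the resolution principle*, J. Assoc. Comput. Mach. **12** (1965), 23–41.

11. S. Simons, *Minimax theorems and their proofs*, Minimax and Applications, pp. 1–23, Kluwer, Dordrecht, 1995.

12. M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

13. R. M. Solovay, R. D. Arthan and J. Harrison, *Some new results on decidability for elementary algebra and geometry*, Ann. Pure Appl. Logic **163** (2012), 1765–1802.

14. A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, Berkeley, 1951.
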